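# An exact fluctuation theorem for umbrella sampling with unequilibrated windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error analyses of umbrella sampling assume that the simulation in every window reaches equilibrium. We show that this assumption can be removed. Starting from one equilibrium configuration in one window, we let a random walk on the stored data decide which window to simulate next, and from which configuration. The walk depends on its past, yet it obeys an exact reversal identity. It follows that the eigenvector estimator of Thiede, Van Koten, Weare, and Dinner satisfies Jarzynski and Crooks relations. These hold for any arrangement of harmonic windows, for trajectories of any length, and for dynamics that need not be ergodic. The identity also yields confidence intervals that require no mixing assumption, an unbiased scheme that selects the windows of low free energy from among infinitely many, and an exact Monte Carlo move whose cost depends on the size of a trap and not on its depth. When the $M$ windows of the relevant region have relaxation time $\tau$, order $\tau M\varepsilon^{-2}\ln(M/\varepsilon)$ steps per window give relative error $\varepsilon$, with no burn-in and for any barrier height.

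## I. Introduction

Free energy differences govern the populations of molecular states, and computing them requires sampling configurations that an ordinary simulation rarely visits. Umbrella sampling [1] does this with a family of restrained simulations, called windows, whose data are then combined. Thiede, Van Koten, Weare, and Dinner [2] showed that the weights of the windows form the left eigenvector of a stochastic matrix of overlaps. They used this eigenvector method for umbrella sampling (EMUS) to prove a central limit theorem. They also found numerically that the error comes mostly from windows on low free energy pathways, and they asked how a simulation should be adapted as it runs.

The error analysis has since been extended to general stratified sampling [3] and to the MBAR estimator [4,5]. Most recently, Lee, Santana-Gijzen, and Weare [6] obtained finite-sample bounds for EMUS from independent, nearly equilibrated samples, given a warm start in every window. All of these results need equilibrium in every window. In practice, windows are often started from their neighbors, and slow degrees of freedom can carry a memory of that choice through the whole calculation. The existing error bars do not account for the resulting bias.

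Another family of methods is exact without intermediate equilibration. It includes the relations of Jarzynski [7] and Crooks [8], annealed importance sampling [9], and sequential Monte Carlo [10]. The closest to our work is Neal's linked importance sampling [11], in which consecutive simulations share one configuration and a product of bridge sampling ratios becomes unbiased. These methods follow a prescribed sequence of distributions. Windows for periodic or multidimensional collective variables instead overlap in cycles. Their weights are not a product of ratios, and the important pathways are not known in advance.

Here we obtain exact relations in this general setting. The windows are opened by a random walk that reuses stored trajectories. Our main result, Theorem IV.3, says that the starting and ending windows of this walk can be exchanged without changing the data it has produced. The identity requires only that each sampler preserve its biased distribution. It implies, in particular, that the usual EMUS estimate $\Delta\bar G$ from harmonic windows satisfies

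$$\mathbf E\,e^{-\Delta\bar G}=e^{-\Delta G}$$

however short the simulations are. The identity also controls the configurations from which the windows start, which lets us prove finite-sample error bounds without assuming warm starts.

Section II fixes notation, and Section III describes the method. We prove the reversal identity in Section IV and derive its exact consequences in Section V. In Section VI we add a mixing assumption and bound the error. Section VII discusses limitations.

## II. Background on Umbrella Sampling

Let $\pi$ be a probability distribution on a standard Borel space, and write $\langle g\rangle$ for averages over $\pi$. The windows form a finite or countably infinite set. They have bias functions $\psi_i\ge0$ with $0<\sum_i\psi_i<\infty$. In units of $k_BT$, define

$$z_i=\langle\psi_i\rangle,\qquad \pi_i=\frac{\psi_i\pi}{z_i},\qquad G_i=-\ln z_i,\qquad \Omega_i=\{\psi_i>0\}.$$

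We assume that $z_i>0$ and $\sum_iz_i<\infty$, and we write $\langle g\rangle_i$ for averages over $\pi_i$. With $g^*=g/\sum_k\psi_k$,

$$\langle g\rangle=\sum_iz_i\langle g^*\rangle_i. \tag{1}$$

A *switching rule* is a family of functions $p_{ij}\ge0$, vanishing outside $\Omega_i$, such that

$$\sum_jp_{ij}=1\ \text{ on }\Omega_i,\qquad \psi_i\,p_{ij}=\psi_j\,p_{ji}. \tag{2}$$

EMUS uses $p_{ij}=\psi_j^*$ on $\Omega_i$. One may also delete a pair $\{i,j\}$ by adding $p_{ij}$ to $p_{ii}$ and $p_{ji}$ to $p_{jj}$, which gives the sparse version of EMUS in Ref. [6]. For every rule, the matrix $F_{ij}=\langle p_{ij}\rangle_i$ is stochastic and satisfies $z_iF_{ij}=z_jF_{ji}$. Hence $z=zF$.

Let $\xi_i=(X^i_1,\dots,X^i_{N_i})$ be a trajectory in window $i$, and let $\mu_i$ be its empirical distribution. EMUS sets

$$\bar F_{ij}=\mu_i(p_{ij})$$

and solves $\bar z=\bar z\bar F$ with $\sum_i\bar z_i=1$. The estimate of $\Delta G=G_k-G_r$ is $\Delta\bar G=-\ln(\bar z_k/\bar z_r)$. Unlike $F$, the matrix $\bar F$ generally violates detailed balance.

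## III. Linked Umbrella Sampling

### A. Opening a Window

Window $i$ is sampled with a Markov kernel $U_i$ on $\Omega_i$ that preserves $\pi_i$. Its time reversal $U_i^\dagger$ is defined by

$$\pi_i(dx)\,U_i(x,dy)=\pi_i(dy)\,U_i^\dagger(y,dx).$$

For Metropolis sampling, $U_i^\dagger=U_i$. We do not assume that $U_i$ is ergodic.

Following Neal [11], we *open window $i$ at a seed $x$* as follows. Choose $a$ uniformly from $\{1,\dots,N_i\}$ and set $X^i_a=x$. Generate the later points with $U_i$ and the earlier points with $U_i^\dagger$. Let $K_i(x,d\xi_i)$ be the law of the result, and let $\Lambda_i$ be the law of a stationary trajectory.

If $x$ has distribution $\pi_i$, then $\xi_i$ has law $\Lambda_i$ for every value of $a$. Thus $a$ is independent of $\xi_i$, and

$$\pi_i(dx)\,K_i(x,d\xi_i)=\Lambda_i(d\xi_i)\,\mu_i(dx). \tag{3}$$

### B. Computational Procedure

The *linked walk* $I_0,I_1,\dots$ with root $r$ is generated as follows.

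1. Draw one configuration from $\pi_r$ and open window $r$ there. Set $I_0=r$.
2. Given $I_m=i$, draw $x$ uniformly from the stored trajectory $\xi_i$. Draw $j$ with probability $p_{ij}(x)$, and set $I_{m+1}=j$.
3. If window $j$ is not yet open, open it at $x$. We call $x$ the *link* between $i$ and $j$.
4. Return to Step 2.

We write $\mathbf P_r$ and $\mathbf E_r$ for probabilities and expectations. No window is simulated twice.

The linked pairs form a tree on the set $S$ of open windows. A link $x$ belongs to both trajectories, and $p_{ij}(x)>0$ implies $p_{ji}(x)>0$ by (2). Therefore $\bar F$ is positive in both directions along each edge of the tree, and its restriction $\bar F_S$ to $S$ is irreducible.

The walk may take exponentially many steps to cross a barrier, but these steps need not be carried out. Suppose it is in window $i$ and some transition out of $S$ has positive probability. The next window opened is $j\notin S$, with seed $X^u_t$, with probability

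$$\big[(\mathrm{Id}-\bar F_S)^{-1}\big]_{iu}\,\frac{p_{uj}(X^u_t)}{N_u}. \tag{4}$$

Each new window thus costs one linear solve. The Appendix shows how to generate the numbers of visits as well.

## IV. The Reversal Identity

The *record* $\omega_m$ after $m$ steps consists of:

- the tree of open windows, without a root or an orientation;
- the links on its edges;
- the stored trajectories;
- the visit counts $\ell_i=\#\{0\le t\le m:I_t=i\}$.

The record does not contain the order in which the windows were opened.

We need two lemmas. The first applies the reversal argument of Ref. [11] to a tree. For a finite tree $\mathcal T$ of windows containing $r$, define a measure on its links and trajectories by

$$W_{\mathcal T,r}=z_r\,\Lambda_r(d\xi_r)\prod_{i\to j}\mu_i(dx_{ij})\,p_{ij}(x_{ij})\,K_j(x_{ij},d\xi_j), \tag{5}$$

where the edges are oriented away from $r$.

**Lemma IV.1.** *The measure $W_{\mathcal T,r}$ does not depend on $r$.*

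*Proof.* It suffices to compare adjacent roots $r$ and $k$. Only the edge between them changes its orientation. By (3),

$$z_r\Lambda_r(d\xi_r)\,\mu_r(dx)\,p_{rk}(x)\,K_k(x,d\xi_k)=\pi(dx)\,\psi_r(x)p_{rk}(x)\,K_r(x,d\xi_r)\,K_k(x,d\xi_k).$$

The right side is symmetric in $r$ and $k$ by (2). The other factors in (5) are the same for both roots. ∎

A *path* is any finite sequence of windows. A step $i\to j$ is a *first entrance* if $j$ has not occurred before, and a *re-entrance* otherwise. The first entrances form a tree.

Running a path backward would change this tree. It would also replace each factor $\bar F_{ij}$ in the probability of the path by $\bar F_{ji}$. The next lemma avoids both changes. Its proof uses the encoding behind the BEST theorem on Euler tours [12]. Fredes and Marckert [13] used the same encoding to study first-entrance trees of nonreversible chains; see also Ref. [14].

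**Lemma IV.2.** *There is a bijection from the $m$-step paths from $r$ to $k$ onto the $m$-step paths from $k$ to $r$ that preserves the undirected first-entrance tree, the visit counts, and the number of re-entrances $i\to j$ for every ordered pair $(i,j)$.*

*Proof.* For each window $j$, list the origins of the steps into $j$ in order of time. A path is determined by these lists and its endpoint. To read it backward, start at the endpoint, then repeatedly delete the last entry of the current window's list and move to that entry.

Take a path from $r$ to $k$. Remove the first entrances from its lists. Orient its tree away from $k$, and put the new parent of each $j\ne k$ at the front of the list of $j$. The new lists contain the original steps, except that the tree edges between $r$ and $k$ have been reversed. Their numbers of incoming and outgoing steps therefore satisfy

$$\mathrm{in}(j)-\mathrm{out}(j)=\mathbb 1_{j=r}-\mathbb 1_{j=k}. \tag{6}$$

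Read the new lists backward from $r$ until reaching a window $j$ whose list is empty. By then we have used $\mathrm{in}(j)$ steps into $j$ and $\mathrm{in}(j)+1-\mathbb 1_{j=r}$ steps out of $j$. The second number cannot exceed $\mathrm{out}(j)$, so (6) forces $j=k$. The used steps thus form a path from $k$ to $r$. By (6), the unused steps enter and leave each window equally often.

Suppose an unused step enters some $j\ne k$. Then the front entry of its list, which is the step from its parent, is unused. An unused step must therefore enter the parent. Repeating this argument gives an unused step into $k$, although the list of $k$ is empty. Hence every step is used.

The new path has the same tree and the same lists of re-entrances. Each visit count equals one plus the number of re-entrances, so the counts agree too. Applying the construction again restores the original lists and endpoint, and hence the original path. ∎

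**Theorem IV.3 (Reversal identity).** *For all windows $r,k$, all $m\ge0$, and every nonnegative measurable function $\Phi$ of the record,*

$$z_r\,\mathbf E_r\big[\Phi(\omega_m);\,I_m=k\big]=z_k\,\mathbf E_k\big[\Phi(\omega_m);\,I_m=r\big]. \tag{7}$$

*Proof.* Fix an $m$-step path $\gamma$ from $r$ to $k$, with tree $\mathcal T$. In the procedure of Section III B, a first entrance contributes the corresponding factor in (5). A re-entrance $i\to j$ contributes $\mu_i(p_{ij})=\bar F_{ij}$, because its configuration is not recorded. Therefore

$$z_r\,\mathbf E_r\big[\Phi(\omega_m);\,(I_0,\dots,I_m)=\gamma\big]=\int\Phi\prod_{\text{re-entrances }i\to j}\bar F_{ij}\;dW_{\mathcal T,r}.$$

By Lemmas IV.1 and IV.2, the right side is unchanged when $r$ is replaced by $k$ and $\gamma$ by its image under the bijection. Summing over $\gamma$ gives (7). ∎

## V. Exact Consequences

No result in this section assumes any mixing. Let $S_\infty$ be the set of windows that are eventually opened.

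**Lemma V.1.** *Almost surely, every window in $S_\infty$ is visited infinitely often. Moreover, $j\in S_\infty$ whenever $i\in S_\infty$ and $\bar F_{ij}>0$.*

*Proof.* Taking $\Phi=1$ in (7) gives $\mathbf P_r(I_m=j)\le z_j/z_r$ for all $m$. By Fatou's lemma, a finite set $B$ is visited infinitely often with probability at least $1-\sum_{j\notin B}z_j/z_r$. Letting $B$ grow shows that some window is almost surely visited infinitely often.

Each visit to $i$ is followed by a step to $j$ with conditional probability $\bar F_{ij}$. By the conditional Borel–Cantelli lemma, infinitely many visits to $i$ imply infinitely many visits to $j$ when $\bar F_{ij}>0$. Both claims follow, since $\bar F$ is positive in both directions along the tree. ∎

Call the switching rule *positive* if every window can be reached from every other by steps $i\to j$ with $p_{ij}>0$ throughout $\Omega_i$. Harmonic restraints give a positive rule, also after deleting pairs, as long as the remaining graph is connected. For a positive rule, $S_\infty$ contains all the windows.

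### A. Unbiased Exploration below a Free Energy Ceiling

Fix an integer $n\ge1$ and stop the walk when it returns to $r$ for the $n$th time. The number of visits to $k$ per excursion is

$$Z_k=\frac1n\,\#\{m:\ I_m=k\text{ and }\ell_r\le n\text{ at time }m\}.$$

We set $Z_k\mu_k(g)=0$ if window $k$ has not been opened.

**Theorem V.2.** *For every $g\ge0$,*

$$\mathbf E_r\big[Z_k\,\mu_k(g)\big]=\frac{z_k}{z_r}\,\mathbf E_k\big[\mu_k(g);\,r\in S_\infty\big]\le\frac{z_k}{z_r}\langle g\rangle_k. \tag{8}$$

*For a positive rule equality holds, so that*

$$\mathbf E_rZ_k=\frac{z_k}{z_r},\qquad \mathbf E_r\sum_kZ_k\,\mu_k(g^*)=\frac{\langle g\rangle}{z_r}.$$

*For any rule, the expected number of simulation steps is at most*

$$\sum_kN_k\min\big\{1,\ n\,e^{-(G_k-G_r)}\big\}. \tag{9}$$

*Proof.* Apply (7) with $\Phi=\mu_k(g)\,\mathbb 1_{\ell_r\le n}$ and sum over $m$. The sum on the right counts the first $n$ visits to $r$. By Lemma V.1, there are $n$ of these if $r\in S_\infty$, and none otherwise. Under $\mathbf P_k$ the trajectory $\xi_k$ is stationary, which gives (8). The formula for averages follows from (1). Finally, window $k$ is opened only if $nZ_k\ge1$, so Markov's inequality gives (9). ∎

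The parameter $\ln n$ acts as a free energy ceiling: a window that lies $h$ above $G_r+\ln n$ is simulated with probability at most $e^{-h}$. Growing a set of windows up to a free energy threshold is an established practice [15]. Theorem V.2 shows how to do it without bias, although the same data select the windows and estimate their weights.

### B. The Fluctuation Theorem for EMUS

Suppose there are finitely many windows. Apply (4) until no further window can be opened. Let $\omega$ denote the final tree, links, and trajectories. Let $\bar z$ be the ordinary EMUS eigenvector on $S_\infty$, extended by zero.

**Theorem V.3.** *For every $\Phi\ge0$,*

$$\mathbf E_r\Big[\Phi(\omega)\,\frac{\bar z_k}{\bar z_r}\Big]=\frac{z_k}{z_r}\,\mathbf E_k\big[\Phi(\omega);\,r\in S_\infty\big]. \tag{10}$$

*In particular, for a positive rule, the laws of $\omega$ from the two roots satisfy*

$$\frac{d\mathbf P_k}{d\mathbf P_r}(\omega)=e^{\Delta G-\Delta\bar G(\omega)},\qquad\text{and}\qquad \mathbf E_r\,e^{-\Delta\bar G}=e^{-\Delta G}. \tag{11}$$

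*Proof.* After the last window is opened, the walk is an irreducible Markov chain with matrix $\bar F_{S_\infty}$. Its visit frequencies converge to $\bar z$. Average (7) over $0\le m<m_0$, for bounded $\Phi$ that does not depend on the counts, and let $m_0\to\infty$. Dominated convergence gives

$$z_r\,\mathbf E_r[\Phi(\omega)\,\bar z_k]=z_k\,\mathbf E_k[\Phi(\omega)\,\bar z_r].$$

Monotone convergence extends this to all $\Phi\ge0$. Replacing $\Phi$ by $\Phi\,\mathbb 1_{r\in S_\infty}/\bar z_r$ proves (10). ∎

Equation (11) consists of the Crooks and Jarzynski relations, with the EMUS estimate in the role of the work. Their usual consequences therefore apply. The bias $\mathbf E_r\Delta\bar G-\Delta G$ equals the relative entropy of $\mathbf P_r$ with respect to $\mathbf P_k$. Calculations grown from the two ends bracket the answer, as in Ref. [16]:

$$\mathbf E_k\Delta\bar G\le\Delta G\le\mathbf E_r\Delta\bar G,$$

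$$\mathbf P_r(\Delta\bar G\le\Delta G-s)\le e^{-s},\qquad \mathbf P_k(\Delta\bar G\ge\Delta G+s)\le e^{-s}.$$

For a chain of windows rooted at one end, the tree is fixed and $\bar z_k/\bar z_r$ is a product of ratios $\bar F_{i,i+1}/\bar F_{i+1,i}$. In that case we recover Neal's result [11].

When there are cycles, seeding along a prescribed tree does not give (11). Take three identical windows with $N_i=2$ and independent sampling. Let $p_{12}=p_{23}=c>0$ be constant, and let $p_{13}>0$ be nonconstant. Then

$$\rho=\frac{\bar z_3}{\bar z_1}=\frac{\bar F_{13}+c/2}{\bar F_{31}+c/2}.$$

If we always seed along $1\to2\to3$, Lemma IV.1 shows that $\rho$ and $1/\rho$ have the same law. Since $\rho$ is not constant, $\mathbf E\rho=\frac12\mathbf E(\rho+1/\rho)>1=z_3/z_1$. The random choice of tree in (4) cancels this bias exactly.

### C. Confidence Intervals

A bounded form of (7), modeled on Bennett's acceptance ratio [17], gives intervals that shrink under replication. Fix $r\ne k$ and integers $n,n'\ge1$. Perform $J$ independent runs from $r$ with $n$ excursions each, and let $\bar a$ be the mean of $\min\{1,nZ_k/n'\}$. Perform $J$ independent runs from $k$ with $n'$ excursions each. Writing $Z'_r$ for their visits to $r$ per excursion, let $\bar b$ be the mean of $\min\{1,n'Z'_r/n\}$.

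**Theorem V.4.** *Let $0<\alpha<1$ and $s=\sqrt{\ln(4/\alpha)/(2J)}$. For any rule, any samplers, and any trajectory lengths, with probability at least $1-\alpha$,*

$$\frac{n'}{n}\,\frac{\bar a-s}{\bar b+s}\ \le\ e^{-\Delta G}\ \le\ \frac{n'}{n}\,\frac{\bar a+s}{(\bar b-s)_+}, \tag{12}$$

*where the upper limit is infinite if $\bar b\le s$.*

*Proof.* Let $a=\mathbf E\bar a$ and $b=\mathbf E\bar b$. Summing (7) over $m$ with $\Phi=\mathbb 1_{\ell_r\le n,\ \ell_k\le n'}$ gives $z_rn'a=z_knb$. By Hoeffding's inequality, each of the events $|\bar a-a|>s$ and $|\bar b-b|>s$ has probability at most $\alpha/2$. ∎

Equilibrium is needed only for the seeds in the two end windows. If each seed is within total variation distance $d$ of equilibrium, the coverage falls by at most $2Jd$. A hidden barrier in any other window may widen the interval, but the stated coverage still holds.

### D. An Exact Monte Carlo Move

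Fix a budget of $M$ windows and a distribution for a finite number of steps $T$. Given a pair $(r,x)$ with $x\in\Omega_r$, draw $T$ independently and run the linked walk with $x$ as the root seed. If it tries to open more than $M$ windows, stay at $(r,x)$. Otherwise move to $(I_T,X')$, with $X'$ drawn from $\mu_{I_T}$.

**Theorem V.5.** *This move satisfies detailed balance with respect to the measure $\psi_i(x)\pi(dx)$ on pairs $(i,x)$.*

*Proof.* Let the seed $X$ have distribution $\pi_r$. By (3), its conditional distribution given $\xi_r$ is $\mu_r$, and the rest of the walk depends on $X$ only through $\xi_r$. For $f,g\ge0$ we therefore have

$$z_r\mathbf E_r\big[f(X)g(X');\,I_T=k,\ |S|\le M\big]=z_r\mathbf E_r\big[\mu_r(f)\mu_k(g);\,I_T=k,\ |S|\le M\big].$$

By (7), the right side is symmetric under exchange of $(r,f)$ with $(k,g)$. Rejected moves do not affect detailed balance. ∎

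If the $\psi_i$ sum to one, the configuration marginal of this measure is $\pi$. The move uses no knowledge of the $z_i$.

## VI. Analysis of the Error

An exact relation is useful only if the fluctuations are small. We now bound them when the relevant windows have a spectral gap. A gap does not control a trajectory started from an atypical point, and our seeds are selected by the data. The main step, Lemma VI.4, uses the reversal identity to show that the seeds are typical.

### A. Comparison with the Ideal Walk

**Assumption VI.1.** *All $N_i$ equal $N$, and there are constants $0<\delta\le1$ and $\tau\ge1$ such that:*

1. *For $i\ne j$, either $p_{ij}\equiv0$ or $F_{ij}\ge\delta$. In the second case we call $i$ and $j$ neighbors.*
2. *$\|U_if\|\le(1-1/\tau)\|f\|$ in $L^2(\pi_i)$ whenever $\langle f\rangle_i=0$.*

The neighbor relation is symmetric by (2), and each window has at most $1/\delta$ neighbors. Below, $C$ denotes constants that depend only on $\delta$. The *ideal walk* is the Markov chain with matrix $F$. We write $\mathbf P^\circ$ and $\mathbf E^\circ$ for its probabilities and expectations.

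Throughout this subsection, Assumption VI.1 holds. We fix an integer $M$ and a number $\eta$ such that

$$0<\eta\le\tfrac14,\qquad M\eta^2\le1,\qquad N\ge C_0\,\tau\,\eta^{-2}\ln(1/\eta), \tag{13}$$

where $C_0$ is sufficiently large in terms of $\delta$. For a trajectory in window $i$ and a neighbor $j$, put $e_j=\bar F_{ij}/F_{ij}-1$. We use three definitions.

- The trajectory is *accurate* if $|e_j|\le\eta$ for every neighbor $j$.
- A point $x$ is *suitable* for $i$ if, under $K_i(x,\cdot)$, the trajectory is inaccurate with probability at most $\eta^2$, and $|\mathbf Ee_j|\le\eta^2$ for every neighbor $j$.
- A record is *good* if it has at most $M$ windows, all of its trajectories are accurate, and each link is suitable for both of its windows.

Goodness does not refer to the root, so it can be used in (7). A record can turn bad only when a window is opened, and it then stays bad.

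**Lemma VI.2.** *For each window $i$, $\Lambda_i(\text{inaccurate})\le\eta^4/2$ and $\pi_i(\text{unsuitable})\le\eta^2$.*

*Proof.* We use the Hoeffding inequality of Fan, Jiang, and Sun [18, Theorem 1]. For a stationary chain satisfying Assumption VI.1(2) and a function $p$ with values in $[0,1]$, it implies

$$\Lambda_i\big(|\mu_i(p)-\langle p\rangle_i|>s\big)\le2e^{-Ns^2/\tau}.$$

Hence $\Lambda_i(\text{inaccurate})\le(2/\delta)e^{-N\delta^2\eta^2/\tau}\le\eta^4/2$. By Markov's inequality, the first condition for suitability fails on a set of measure at most $\eta^2/2$.

For the second condition, let $f=p_{ij}-F_{ij}$ and write $U_i^{-t}=(U_i^\dagger)^t$. The mean of $e_j$ under $K_i(x,\cdot)$ is

$$\frac1{NF_{ij}}\sum_{|t|<N}\Big(1-\frac{|t|}N\Big)U_i^tf(x).$$

Set $t_0=\lfloor N\delta\eta^2/4\rfloor$. The terms with $|t|<t_0$ contribute at most $\eta^2/2$ in absolute value. The remaining terms have total $L^2(\pi_i)$ norm at most $2\tau e^{-t_0/\tau}/(N\delta)$. Their contribution therefore exceeds $\eta^2/2$ on a set of measure at most $4\tau e^{-t_0/\tau}/(N\delta\eta^2)$. This is at most $\delta\eta^2/2$ for large $C_0$. Summing over the neighbors completes the proof. ∎

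We compare the linked and ideal walks through two kinds of score:

$$\text{(A)}\qquad\Psi=\sum_{m\ge0}\theta^m\,\mathbb 1\{I_m=b,\ I_0,\dots,I_m\notin D\},$$

$$\text{(B)}\qquad\Psi=Y(Y+1),\qquad Y=nZ_k.$$

In (A), $b$ is a window, $D$ is a set of windows, and $0<\theta\le1$. We allow $\theta=1$ only when the neighbor graph is finite and connected and $D$ is nonempty. In (B), the graph is finite and connected, and the root is $r\ne k$. Let $\Psi^{\rm g}$ and $Y^{\rm g}$ denote the same quantities when only the times $m$ with $\omega_m$ good are counted.

The proof of the next lemma uses the stability of Markov chains under small relative changes of their entries, a principle familiar from Refs. [19,20].

**Lemma VI.3.** *For either score and a root $u$,*

$$\mathbf E_u\Psi^{\rm g}\le e^{CM\eta^2}\,\mathbf E^\circ_u\Psi. \tag{14}$$

*For the walk started with any given root trajectory $\xi_u$,*

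$$\mathbf E\big[\Psi^{\rm g}\mid\xi_u\big]\le e^{C\eta+CM\eta^2}\,\mathbf E^\circ_u\Psi. \tag{15}$$

*Proof.* First, we study the effect of changing one row $w$ of a stochastic matrix $Q$ that has the same neighbor graph as $F$. Call a function *fractional* if it is a ratio of two affine functions of $(Q_{wj})_{j\ne w}$ with nonnegative coefficients.

Let $\Gamma(a,b)$ be the mean of score (A) for the chain $Q$ started at $a$. If $w\in D$, it does not depend on row $w$. Otherwise, let $\Gamma'$ be the same mean with $D\cup\{w\}$ in place of $D$. Let $h(a)$ be the mean of $\theta^\sigma$ on the event that $w$ is reached before $D$, where $\sigma$ is the hitting time of $w$. Neither $\Gamma'$ nor $h$ depends on row $w$. The Markov property gives

$$\Gamma(a,b)=\Gamma'(a,b)+h(a)\,\frac{\mathbb 1_{w=b}+\theta\sum_{j\ne w}Q_{wj}\Gamma'(j,b)}{1-\theta+\theta\sum_{j\ne w}Q_{wj}\,(1-h(j))}. \tag{16}$$

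Thus $\Gamma(a,b)$ is fractional.

For score (B), take $\theta=1$ and $D=\{r\}$. The mean number of visits to $k$ per excursion is $\zeta=\sum_{j\ne r}Q_{rj}\Gamma(j,k)$. It is also fractional: for $w\ne r$ the terms share the denominator in (16), and for $w=r$ it is linear. Let $Y'$ count the visits to $k$ in one excursion, or in the remainder of one. Given that $k$ is reached, $Y'$ is geometric, so

$$\mathbf E\,Y'(Y'+1)=2\,\Gamma(k,k)\,\mathbf EY'. \tag{17}$$

Now fix a history of the walk. Let $H(Q)$ be the expected final score if the walk continues as the chain $Q$. Different excursions of this chain are independent. By (16) and (17), $H$ is therefore a nonnegative combination of products of at most two fractional functions.

Multiply each $Q_{wj}$, $j\ne w$, by $1+e_j$ with $|e_j|\le\eta$, and adjust the diagonal to obtain a stochastic matrix $Q'$. A fractional function is then multiplied by $(1+a\cdot e)/(1+a'\cdot e)$, where $a$ and $a'$ are nonnegative vectors with sums at most one. Hence

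$$H(Q')\le H(Q)\big(1+c\cdot e+C\eta^2\big),\qquad\sum_j|c_j|\le4, \tag{18}$$

where $c$ does not depend on $e$.

Second, we replace the rows one at a time. Consider the process that follows the linked walk through the opening of its $l$th window, counting the root as the first. It stops, keeping its earlier score, if the record turns bad by then. Otherwise it continues as the Markov chain with rows $\bar F$ in these $l$ windows and rows $F$ elsewhere. Let $V_l$ be its expected score. Then $V_0=\mathbf E^\circ_u\Psi$. Also $\mathbf E_u\Psi^{\rm g}\le V_M$, because scores only increase with time and opening one more window makes the record bad.

For $l\ge2$, processes $l-1$ and $l$ can be coupled until the first entrance into the $l$th window $w$. Condition on the history up to that entrance, including the link $x$. Process $l-1$ has expected score $H(Q)$, where row $w$ of $Q$ is the exact row. If the record turns bad, process $l$ scores at most $H(Q)$. Otherwise its expected score is bounded by (18).

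If $x$ is suitable for $w$, the bound $|e_j|\le1/\delta$ gives

$$\big|\mathbf E[e_j;\ \text{accurate}\mid x]\big|\le\eta^2+\eta^2/\delta.$$

If it is not, the record turns bad. In both cases the conditional expected score of process $l$ is at most $(1+C\eta^2)H(Q)$. Therefore $V_l\le(1+C\eta^2)V_{l-1}$.

The same inequality holds for $l=1$. Indeed, under $\Lambda_u$ the $e_j$ have mean zero, and inaccuracy has probability at most $\eta^2$. This proves (14).

For (15), an inaccurate $\xi_u$ gives score zero. An accurate one contributes a factor of at most $1+C\eta$ by (18), and the later windows are treated as before. ∎

Let $T$ be independent of the walk, with $\mathbf P(T\ge m)=\theta^m$. For a finite connected graph we allow $\theta=1$, which means $T=\infty$. Let $R$ be the expected number of distinct windows that the ideal walk from $r$ visits by time $T$.

**Lemma VI.4.** *The $\mathbf P_r$-probability that the record is bad at some time $m\le T$ is at most $CR(\eta^2+1/M)$. If there are at most $M$ windows, the term $1/M$ can be omitted.*

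*Proof.* For $v\ne r$, let $A_v$ be the event that $v$ is opened at a time $m\le T$ with $\omega_{m-1}$ good. Let $u_v$ be its parent and $x_v$ its seed. Let $h_v$ be the probability that the ideal walk visits $v$ by time $T$. For neighbors $u$ and $v$, define the probability measure

$$\nu_{uv}=\frac{p_{uv}\pi_u}{F_{uv}}=\frac{p_{vu}\pi_v}{F_{vu}}.$$

It is bounded by both $\pi_u/\delta$ and $\pi_v/\delta$. We claim that, for $f\ge0$,

$$\mathbf E_r\big[f(u_v,x_v);\,A_v\big]\le C\,h_v\max_u\int f(u,x)\,\nu_{uv}(dx). \tag{19}$$

When $v$ is opened, it is a leaf with $\ell_v=1$, and deleting it from $\omega_m$ leaves $\omega_{m-1}$. Accordingly, let $\Phi=f(u,x)$ on the records in which $\ell_v=1$, the window $v$ is a leaf joined to $u$ by the link $x$, and the record without $v$ is good. Let $\Phi=0$ on all other records. By (7),

$$z_r\,\mathbf E_r\big[f(u_v,x_v);\,A_v\big]=z_v\sum_{m\ge1}\theta^m\,\mathbf E_v\big[\Phi(\omega_m);\,I_m=r\big].$$

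Under $\mathbf P_v$, the first step goes to $u$ through $x$ with probability $\pi_v(dx)p_{vu}(x)$. From then until it returns to $v$, the process is a linked walk with root $u$ and seed $x$. Apply (15) to this walk, using score (A) with $b=r$ and $D=\{v\}$. With $\Gamma$ now denoting the ideal mean of that score, the right side is at most

$$C\,z_v\,\theta\sum_{u\ne v}F_{vu}\,\Gamma(u,r)\int f(u,x)\,\nu_{uv}(dx).$$

Reversibility of the ideal walk gives $z_v\theta\sum_{u\ne v}F_{vu}\Gamma(u,r)=z_rh_v$. This proves (19).

Take $f(u,x)$ to be the indicator that $x$ is unsuitable for $u$ or $v$, plus $K_v(x,\text{inaccurate})$. By Lemma VI.2, its integral against $\nu_{uv}$ is at most $C\eta^2$. We have $\sum_{v\ne r}h_v=R-1$, and the root trajectory is inaccurate with probability at most $\eta^2$. The probability that the record first turns bad through a link or a trajectory is therefore at most $CR\eta^2$.

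The only other way to turn bad is to exceed $M$ windows, which requires $M$ of the events $A_v$ to occur. By (19) with $f=1$ and Markov's inequality, this has probability at most $CR/M$. ∎

### B. The Error of the Free Energy

Given a set $\mathcal A$ of windows, we *restrict* the system to $\mathcal A$ by deleting all pairs that leave it and discarding the other windows. Let $\partial\mathcal A$ be the set of $j\notin\mathcal A$ with $p_{ij}\not\equiv0$ for some $i\in\mathcal A$. The next theorem assumes nothing about mixing outside $\mathcal A$.

**Theorem VI.5.** *Let $\mathcal A$ be a set of $M$ windows whose restricted system is connected and satisfies Assumption VI.1. Let $r\ne k$ be joined by a path of neighbors in $\mathcal A$ on which $z_i\ge z_*>0$. Suppose that $0<\varepsilon\le\frac14$ and*

$$N\ge C_0\,\frac{\tau M}{\varepsilon^2}\ln\frac M\varepsilon,\qquad n\ge\frac{M}{\varepsilon^2}\,\frac{z_r}{z_*}.$$

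*Then the linked walk in the full system satisfies*

$$\mathbf E_r\Big|\frac{Z_k}{z_k/z_r}-1\Big|\le C\varepsilon+2n\sum_{j\in\partial\mathcal A}\frac{z_j}{z_r}. \tag{20}$$

*If $\mathcal A$ contains all the windows, the EMUS estimate satisfies $\mathbf E_r\big|e^{\Delta G-\Delta\bar G}-1\big|\le C\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/\sqrt M$, so that (13) holds, and let $\zeta=z_k/z_r$. We work first in the restricted system.

Apply (7) with $\Phi=\mathbb 1\{\ell_r\le n,\ \text{record good}\}$ and sum over $m$. If a walk from $k$ never turns bad, then $\bar F_{ij}>0$ for every open $i$ and each of its neighbors $j$. By Lemma V.1, that walk visits $r$ infinitely often. Lemma VI.4 with $\theta=1$ therefore gives

$$\mathbf E_rY^{\rm g}\ge n\zeta\,\mathbf P_k(\text{never bad})\ge n\zeta\,(1-C\varepsilon^2). \tag{21}$$

Let $q$ be the probability that an ideal excursion from $r$ reaches $k$. Its mean number of visits to $k$ is $\zeta$, so $\Gamma(k,k)=\zeta/q$ in (17). The number $z_rq$ is the effective conductance between $r$ and $k$ in the network with conductances $z_iF_{ij}$ [21]. Keeping only the given path shows that $z_rq\ge\delta z_*/M$, and hence $nq\ge\delta/\varepsilon^2$. By (14) and (17),

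$$\mathbf E_r(Y^{\rm g})^2\le e^{C\varepsilon^2}\Big[n(n-1)\zeta^2+\frac{2n\zeta^2}q\Big]\le(n\zeta)^2(1+C\varepsilon^2). \tag{22}$$

Together, (21) and (22) give $\mathbf E_r\big(Y^{\rm g}/(n\zeta)-1\big)^2\le C\varepsilon^2$.

Now couple the full and restricted walks until the full walk leaves $\mathcal A$. By (8), this occurs during the first $n$ excursions with probability at most $\lambda=n\sum_{j\in\partial\mathcal A}z_j/z_r$. Otherwise $nZ_k\ge Y^{\rm g}$. Thus

$$\mathbf E_r(1-Z_k/\zeta)_+\le C\varepsilon+\lambda.$$

Since $\mathbf E_rZ_k\le\zeta$ by (8), we have $\mathbf E_r|Z_k/\zeta-1|\le2\,\mathbf E_r(1-Z_k/\zeta)_+$. This proves (20).

If $\mathcal A$ contains all the windows, then $\lambda=0$ and $Z_k\to\bar z_k/\bar z_r$ as $n\to\infty$. Fatou's lemma gives the last claim. ∎

The barrier height enters the conditions only through $n$, and the excursions are generated by linear algebra. To see what this means in practice, suppose that the graph has bounded degree and that $-\ln z_*$ is the saddle level between $r$ and $k$. Let $\mathcal A$ be the connected set of windows around $r$ that lie at most $h$ above the saddle, and take the smallest allowed $n$. The last term in (20) is then $O(M^2\varepsilon^{-2}e^{-h})$, which is $O(\varepsilon)$ once $h\ge\ln(M^2/\varepsilon^3)$. With probability $1-O(\varepsilon)$, only the windows in $\mathcal A$ are simulated, at a total cost of

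$$O\big(\tau M^2\varepsilon^{-2}\ln(M/\varepsilon)\big)$$

steps. The algorithm is not told where $\mathcal A$ lies.

For comparison, the bound on the EMUS weights in Ref. [6, Corollary 3.4] requires order $E L^2\varepsilon^{-2}$ independent samples per window, for $L$ windows and $E$ overlapping pairs. That work also derives window mixing from conditions on the potential, whereas we assume it. Here the required length is $\tau M\varepsilon^{-2}$ up to a logarithm, and one configuration starts the whole calculation. For a chain of $M$ equilibrated windows, the variance is a sum of $M$ terms of order $1/N$ [2]. Our dependence on $M$ and $\varepsilon$ therefore matches that of perfectly equilibrated sampling, up to the logarithm.

The theorem also shows that the interval (12) is short when the windows do mix. Suppose a pilot run has set $n'/n$ within a factor of two of $z_k/z_r$, and that the bound (20) is at most $\frac14$ in both directions. Then $a,b\ge\frac38$ in the proof of Theorem V.4. For $s\le\frac1{16}$, the interval for $\Delta G$ has length at most $32s$ with probability at least $1-\alpha$. If the mixing assumption is false, the interval keeps its coverage.

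### C. The Error of the Monte Carlo Move

**Theorem VI.6.** *Let Assumption VI.1 hold for a possibly infinite set of windows. Let $T$ and $R$ be as in Lemma VI.4, with $\theta<1$. For $0<\varepsilon\le\frac14$, take*

$$M=\lceil R/\varepsilon\rceil,\qquad N\ge C_0\,\tau\,\frac M\varepsilon\ln\frac M\varepsilon.$$

*If the move of Theorem V.5 starts from $\pi_r$, its output is within total variation distance $C\varepsilon$ of the distribution $\mathbf P^\circ_r(I_T=k)\,\pi_k(dx)$.*

*Proof.* Take $\eta=\sqrt{\varepsilon/M}\le\varepsilon$. By Lemma VI.4, $\omega_T$ is bad with probability at most $C\varepsilon$. If it is good, the move is accepted. For $g\ge0$, we use (7), then (15) with $D$ empty, and then reversibility of the ideal walk:

$$\begin{aligned}
z_r\,\mathbf E_r\big[g(X');\,I_T=k,\ \omega_T\text{ good}\big]
&=z_k\,\mathbf E_k\big[\mu_k(g);\,I_T=r,\ \omega_T\text{ good}\big]\\
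&\le e^{C\varepsilon}\,z_k\,\langle g\rangle_k\,\mathbf P^\circ_k(I_T=r)\\
&=e^{C\varepsilon}\,z_r\,\mathbf P^\circ_r(I_T=k)\,\langle g\rangle_k.
\end{aligned}$$

The output probability of any set thus exceeds its ideal probability by at most $C\varepsilon$. ∎

One exact move therefore reproduces $T$ steps of the ideal walk with $O(\tau R^2\varepsilon^{-3}\ln(R/\varepsilon))$ simulation steps, however large the mean of $T$ is. An expanded ensemble simulation [22] also moves between windows exactly. It must simulate every step, however, so it crosses high barriers quickly only after the $z_i$ have been learned.

## VII. Conclusions

We have shown that the eigenvector estimator obeys exact nonequilibrium relations when the windows are seeded in the order chosen by its own overlap matrix. A single reversal identity gives unbiased weights, confidence intervals whose coverage does not depend on mixing, and a way to let the data select the windows. Under a spectral gap, the same identity shows that the seeds need no burn-in.

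The results have limitations. The estimators need an equilibrium seed in the root window, and two-sided intervals need one in each end window. The samplers must preserve the biased distributions, so time-step error is not covered. Windows within one run are opened in sequence, although independent runs can proceed in parallel. The bias functions and trajectory lengths can be retuned between runs, but within a run only the selection of windows is adaptive. Whether they too can be adjusted within a run without losing (7) remains open. We have not tested the method numerically.

## Appendix: Advancing the Walk without Stepping

The techniques here come from kinetic Monte Carlo with absorbing Markov chains [23,24].

For the geometric time $T$, let $B=(\mathrm{Id}-\theta\bar F_S)^{-1}$. From window $i$, the walk stops at $u$ before opening another window with probability $(1-\theta)B_{iu}$. It next opens $j$ at $X^u_t$ with probability $\theta B_{iu}\,p_{uj}(X^u_t)/N_u$.

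For the visit counts, consider any number of independent copies of an absorbing chain $Q$ with $s$ transient states, all started at $a$. If $s=1$, the total number of self-transitions is negative binomial and the exits are multinomial. Otherwise, remove a transient state $w\ne a$ by replacing $Q_{uv}$ with

$$Q_{uv}+\frac{Q_{uw}Q_{wv}}{1-Q_{ww}},$$

and generate the transition counts of the reduced chain recursively. The number of its transitions $u\to v$ that passed through $w$ is binomial. Given these numbers, the number of self-transitions at $w$ is negative binomial. With a bounded number of absorbing states, this takes $O(s^3)$ arithmetic operations and random draws.

For the linked walk, treat a return to $r$ and an exit from $S$ as the two absorbing states. Between two openings, the procedure is needed at most three times:

1. for the remainder of the current excursion;
2. for the following excursions that stay in $S$, whose number is geometric and is truncated at the $n$th return;
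3. for the excursion that leaves $S$.

In the last two cases, $Q$ is the chain conditioned on the corresponding absorbing state. If the exit is from window $u$, the seed $X^u_t$ and the new window $j\notin S$ are drawn with probability proportional to $p_{uj}(X^u_t)$. The counts thus take $O(|S|^4)$ operations and draws in all, independently of $n$.
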